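# AN ELEMENTARY PROOF OF THE RATE $n^{-1}$ FOR JUMP SCREENING BY LOCALLY-LINEAR SMOOTHING

Claude

*Autonomous unpublished manuscript*

*Abstract:* A theorem of Jia and Zhang states that screening the difference of two one-sided locally-linear smoothers locates every jump of a regression function within $O_P(n^{-1})$ and, for suitable thresholds, recovers the number of jumps. We give a short proof based on one martingale inequality. The setting is a fixed number of jumps, a twice continuously differentiable trend, heteroscedastic Gaussian errors and a continuous positive design density. For localization, the bandwidth need only satisfy $h\to0$ and $nh\to\infty$. The kernel has bounded variation and obeys an explicit peak condition, which holds for nonnegative nonincreasing kernels. Counterexamples show that neither half of this condition can be omitted. The same proof covers any fixed number of aligned sequences.

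*Key words and phrases:* Equivalent kernel, Jump regression analysis, Locally-linear smoothing, Sure screening, Ville's inequality.

## 1. Introduction

Copy number profiles, price records and many other long series combine a slowly varying trend with abrupt shifts. A natural way to find the shifts is to smooth the data separately on the two sides of each point and look for places where the fits disagree. Although each fit uses a window of width $h$, the resulting locations can be accurate to order $n^{-1}$, the spacing of the data.

For a single jump, one-sided kernel estimators were studied by Müller (1992). Loader (1996) obtained the rate $n^{-1}$ from one-sided nonparametric fits. Grégoire and Hamrouni (2002) obtained it for locally-linear fits under a random design, by showing that the rescaled difference process converges to a compound Poisson process with drift.

For an unknown number of jumps, Niu and Zhang (2012) screened local maximizers in the piecewise-constant model, and Xia and Qiu (2015) used locally-linear fits. Jia and Zhang (preprint, hereafter JZ) sharpened the localization rate of the latter procedure to $n^{-1}$. This is their Theorem 1, and their Theorem 4 is its version for several sequences.

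This paper proves both theorems directly, under the conditions stated below. It uses no weak convergence, chaining, uniform law of the logarithm or earlier result on jump estimation. There are three steps.

(i) Ville's inequality bounds the centered sum of the data over every short interval with a given endpoint.

(ii) A kernel of bounded variation is a mixture of indicators of intervals. Near a jump, (i) therefore shows that the kernel sums approach those of a noiseless step in a Lipschitz-type norm. This norm is submultiplicative, so the approximation passes through the least squares formula without any expansion, and the rate $n^{-1}$ follows.

(iii) Away from the jumps, (i) and a union bound keep the statistic below the threshold.

The tools are classical. Playing a linear drift against a maximal inequality is standard for shifts in a constant mean (Bai (1994); Eichinger and Kirch (2018)). Step (i) is a line-crossing bound of the kind surveyed by Howard et al. (2020), combined with a familiar Poisson comparison (see Deheuvels and Mason (1992)). The use of bounded variation goes back at least to Nadaraya (1965), and our norm is a variant of the usual one on the algebra of Lipschitz functions. The contribution is their combination in (ii), together with the analysis of the kernel condition.

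Section 2 describes the procedure and states the results, Section 3 treats several sequences, and Section 4 discusses the scope. Conditions and complete proofs are in the Supplementary Material that follows.

## 2. Screening procedure

We observe $Y_i=\mu(T_i)+\varepsilon_i$ at points $T_1,\dots,T_n\in[0,1]$, where
$$
\mu(t)=\alpha(t)+\sum_{j=1}^J\beta_j\mathbf 1\{t>\tau_j\}. \tag{2.1}
$$
The smooth function $\alpha$, the locations $0<\tau_1<\dots<\tau_J<1$ and the sizes $\beta_j\ne0$ do not depend on $n$. Given the design, the errors are independent $N(0,\sigma^2(T_i))$.

Let $K$ be a kernel vanishing outside $[0,1]$, and let $h$ be a bandwidth. These are $K^+$ and $h_1$ in JZ. Put $p(u)=(1,u)^T$ and, for either sign, $u_i=\pm(T_i-t)/h$. The one-sided locally-linear estimators are
$$
\widehat\mu_\pm(t)=(1,0)\,M_\pm(t)^{-1}V_\pm(t), \tag{2.2}
$$
where
$$
M_\pm(t)=\frac1{nh}\sum_iK(u_i)p(u_i)p(u_i)^T,\qquad V_\pm(t)=\frac1{nh}\sum_iK(u_i)p(u_i)Y_i .
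$$
Set $\widehat\mu_\pm(t)=0$ if $M_\pm(t)$ is singular. For $t\in[h,1-h]$, define
$$
D(t)=\widehat\mu_+(t)-\widehat\mu_-(t),\qquad L(t)=|D(t)| .
$$

The function $L$ can jump when an observation enters a window, so its suprema need not be attained. We therefore understand its maximizers as those of the upper semicontinuous envelope $\bar L(t)=\lim_{\delta\downarrow0}\sup_{|t'-t|\le\delta}L(t')$. Searching only over the design points works equally well (Remark 1).

The procedure visits the local maximizers with value at least $\lambda>0$, in decreasing order of value. It retains each one unless it lies at distance less than $h$ from a point already retained. Write $\mathcal S_\lambda=\{\widetilde\tau_1<\dots<\widetilde\tau_{\widetilde J}\}$ for the output. We use only two evident properties of this set.

* **(P1)** Its points satisfy $\bar L\ge\lambda$ and are at least $h$ apart.
* **(P2)** If $\omega$ is a local maximizer with $\bar L(\omega)\ge\lambda$, then some $\zeta\in\mathcal S_\lambda$ has $|\zeta-\omega|<h$ and $\bar L(\zeta)\ge\bar L(\omega)$.

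Let $\kappa_l=\int u^lK(u)\,du$ and $\Gamma=\int Kpp^T\,du$. The equivalent kernel (Fan and Gijbels (1996)) and its tail integral are
$$
K^*(u)=(1,0)\Gamma^{-1}p(u)K(u)=\frac{(\kappa_2-\kappa_1u)K(u)}{\kappa_0\kappa_2-\kappa_1^2},\qquad G(s)=\int_s^\infty K^*(u)\,du .
$$
The function $G$ is Lipschitz, with $G(0)=1$ and $G=0$ on $[1,\infty)$. It is the limiting response of $D$ to a unit step at distance $sh$. Our *peak condition* asks that $|G|$ have a sharp and unique maximum at the origin:
$$
K^*(0)>0\qquad\text{and}\qquad|G(s)|<1\ \text{ for all }s>0. \tag{2.3}
$$
For nonnegative kernels the first half says $K(0)>0$, the customary assumption for the rate $n^{-1}$.

**Proposition 1.** *If $K$ is nonnegative, nonincreasing and right-continuous on $[0,1]$, with $K(0)>0$, then $\Gamma$ is nonsingular and (2.3) holds.*

This covers the one-sided Epanechnikov kernel used by JZ, as well as the uniform, triangular and biweight kernels.

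Conditions C1–C4 are listed in Section S1. They require a $C^2$ trend, bounded variances, a continuous positive design density, a right-continuous kernel of bounded variation with $\Gamma$ nonsingular, and $h\to0$, $nh\to\infty$.

**Theorem 1** (number and locations of the jumps)**.** *Assume C1–C4 and (2.3), and let $\lambda\to0$.*

(a) *We have $P(\widetilde J\ge J)\to1$, and*
$$
\min_{\zeta\in\mathcal S_\lambda}|\zeta-\tau_j|=O_P(n^{-1}),\qquad j=1,\dots,J.
$$

(b) *If also $h^2/\lambda\to0$ and $\log(1/h)/(nh\lambda^2)\to0$, then $P(\widetilde J=J)\to1$. Conditionally on $\{\widetilde J=J\}$, we have $|\widetilde\tau_j-\tau_j|=O_P(n^{-1})$ for every $j$.*

The conclusions and threshold conditions are those of Theorem 1 in JZ, which is stated under conditions A1–A7 of their supplement. We could consult that supplement only as far as A4, so we rely on nothing in A5–A7. Beyond A1–A4 we assume three things: the bandwidth limits $h\to0$ and $nh\to\infty$, the nonsingularity of $\Gamma$ (automatic for nonnegative kernels with positive integral), and (2.3). The next result shows that neither half of (2.3) can be omitted. Its second half is necessary for every kernel satisfying C3.

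**Proposition 2.** *Let $\mu(t)=\mathbf 1\{t>1/2\}$ and $\sigma\equiv1$, let the $T_i$ be independent and uniform, and assume C3 and C4. Suppose that either*

(i) *$|G(s_0)|\ge1$ for some $s_0>0$, or*

(ii) *$K(u)=2u$ on $[0,1]$, in which case only the first half of (2.3) fails.*

*Then, whatever the thresholds, the distance from $1/2$ to $\mathcal S_\lambda$ is not $O_P(n^{-1})$.*

Case (i) can occur for kernels that are smooth and positive on $[0,1]$. If $K(u)\propto u^2$, then $G(s)=1-16s^3+15s^4$ on $[0,1]$, and $G(4/5)=-131/125$. By continuity, $G(4/5)<-1$ also for $K(u)\propto u^2+\delta$ with small $\delta>0$.

## 3. Extension to multiple sequences

Now let $Y_i$, $\varepsilon_i$, $\alpha(t)$ and $\beta_j\neq0$ be row vectors in $\mathbb R^m$, with $m$ fixed. Individual coordinates of $\beta_j$ may vanish. Given the design, the errors $\varepsilon_{ik}$ are independent $N(0,\sigma_k^2(T_i))$. Formula (2.2) is unchanged, and $L=|D|$ is now a Euclidean norm. JZ screen the statistic $L^{\rm multi}=L^2$.

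**Theorem 2.** *Assume C1–C4 and (2.3), and screen $L^{\rm multi}$ with a threshold $\lambda'\to0$. Then the conclusions of Theorem 1(a) hold. If also $h^4/\lambda'\to0$ and $\log(1/h)/(nh\lambda')\to0$, then so do those of Theorem 1(b).*

Screening $L^2$ at level $\lambda'$ is the same as screening $L$ at level $\sqrt{\lambda'}$. It therefore suffices to prove Theorem 1 for vector responses, which we do.

## 4. Discussion

Part (a) is purely local. A maximizer near a jump can be discarded only in favor of a nearby point that is at least as high, and such a point is also near the jump. This is why (a) needs no logarithmic condition on the bandwidth. The logarithm in (b) comes from a union bound over about $1/h$ points. Under the random design, normality enters the proof of the theorems only through a bounded conditional exponential moment.

The argument gives rates in probability. It does not give the limit law of Grégoire and Hamrouni (2002), or the almost sure statement that JZ mention after their theorem. We also do not determine which kernels with $K(0)=0$ might still attain the rate $n^{-1}$.

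## Supplementary Material

### S1. Conditions and proofs of main results

**C1.** The function $\alpha$ has a continuous second derivative on $[0,1]$, and the variance functions are bounded.

**C2.** The $T_i$ are independent, with a continuous positive density $f$ on $[0,1]$. Alternatively, they are fixed, and their empirical distribution function is uniformly within $O(n^{-1})$ of the distribution function of such an $f$, as for $T_i=i/n$.

**C3.** On $[0,1]$, the kernel $K$ is right-continuous and of bounded variation, and $\Gamma$ is nonsingular.

**C4.** $h\to0$ and $nh\to\infty$.

Throughout, $n$ is large, and $c,C$ are positive constants depending only on the model and the kernel. For a matrix, $|\cdot|$ is the Frobenius norm, and for an interval it is the length. We use two textbook facts.

* *Ville's inequality* (Ville (1939)). A right-continuous nonnegative martingale with mean one ever exceeds $e^z$ with probability at most $e^{-z}$.
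* *The exponential formula* (Kingman (1993)). If $\Pi$ is a Poisson process with finite mean measure $\Lambda$, then $E\exp\sum_{w\in\Pi}\phi(w)=\exp\int(e^\phi-1)\,d\Lambda$.

Let $\xi_i$ stand for $1$, for a coordinate of $Y_i$, or for a coordinate of $\varepsilon_i$. Let $b$ be its regression function, namely $1$, a coordinate of $\mu$, or $0$. Set $bf=0$ outside $[0,1]$. For an interval $I$, which may or may not contain its endpoints, put
$$
Z(I)=\frac1n\sum_i\xi_i\mathbf 1\{T_i\in I\}-\int_Ibf .
$$

**Lemma 1.** *Assume C1, C2 and C4. For each $\theta\in(0,1]$ and $x\in[0,1]$ there is a random variable $Q(x)\ge0$, with $P\{Q(x)>z\}\le Ce^{-z}$ for all $z\geq 0$, such that*
$$
|Z(I)|\le C\theta|I|+\frac{Q(x)}{n\theta} \tag{S.1}
$$
*for all intervals $I$ of length at most $2h$ having $x$ as an endpoint.*

*Proof.* Let $Q(x)$ be the least nonnegative number for which (S.1) holds. Countably many lengths suffice to determine it, so it is jointly measurable in $x$ and the data.

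Consider the random design, and first replace $n$ observations by a Poisson number $N$ of them, with mean $n$. By independence of increments and the exponential formula, for either sign
$$
\exp\Big\{\pm\theta nZ((x,y])-n\int_x^yE\big(e^{\pm\theta\xi}-1\mp\theta\xi\mid T=v\big)f(v)\,dv\Big\},\qquad y\ge x,
$$
is a martingale with mean one. The integrand is at most $\theta^2E(\xi^2e^{|\xi|}\mid T=v)f(v)\le C\theta^2$. By Ville's inequality, outside an event of probability at most $2e^{-z}$,
$$
\theta n|Z((x,y])|\le C\theta^2n(y-x)+z\qquad\text{for all }y\ge x.
$$
Intervals to the left of $x$ are treated symmetrically. The other endpoint conventions follow by taking limits, since almost surely no $T_i$ equals $x$. Thus $P\{Q(x)>z\}\le4e^{-z}$ for the Poisson sample.

The original sample is recovered by conditioning on $N=n$. The event $\mathcal E=\{Q(x)>z\}$ depends only on the observations in $[x-2h,x+2h]$. The number $N'$ of remaining observations is independent of these, and is Poisson with mean at least $n/2$. Stirling's formula then gives
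$$
P(\mathcal E\mid N=n)\le P(\mathcal E)\,\frac{\max_lP(N'=l)}{P(N=n)}\le CP(\mathcal E).
$$

For the fixed design, $nZ(I)=\sum_{T_i\in I}\{\xi_i-b(T_i)\}+O(1)$ uniformly in $I$, because $b$ has bounded variation. As $I$ grows from $x$, the sum is a centered Gaussian random walk $W$ with variance at most $C(n|I|+1)$. Apply Ville's inequality to $\exp(\pm\theta W-\theta^2\operatorname{var}W/2)$, and absorb the bounded terms into $Q(x)$. ∎

We pass from intervals to kernels by one identity. Let $g$ be right-continuous and of bounded variation on $[0,1]$, and zero elsewhere. Then $g(u)=\int\mathbf 1\{v\le u\le1\}\,d\nu(v)$, where $\nu$ is the finite signed measure on $[0,1]$ with $\nu([0,u])=g(u)$. Write $I_v(t)=\{t\pm hu:v\le u\le1\}$. By Fubini's theorem,
$$
A(t):=\frac1{nh}\sum_ig(u_i)\xi_i=\int_0^1g(u)\,(bf)(t\pm hu)\,du+\frac1h\int Z(I_v(t))\,d\nu(v). \tag{S.2}
$$
Every entry of $M_\pm$ and $V_\pm$ has this form.

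Now fix a jump $\tau=\tau_j$, of size $\beta=\beta_j$, and any sequence $r=r_n$ with
$$
nr\to\infty,\qquad r/h\to0. \tag{S.3}
$$
On $U=[\tau-2h,\tau+2h]$, put $d(t)=(|t-\tau|+r)/(3h)\le1$. For a matrix-valued function $H$ on $U$, define
$$
\|H\|=|H(\tau)|+\sup_{t\in U}\frac{|H(t)-H(\tau)|}{d(t)} .
$$
Then $\sup_U|H|\le\|H\|$ and
$$
\|H_1H_2\|\le\|H_1\|\,\|H_2\|. \tag{S.4}
$$
To see (S.4), write each factor as its value at $\tau$ plus an increment, multiply out, and use $d^2\le d$.

**Lemma 2** (near a jump)**.** *Under C1–C4 and (S.3),*
$$
\big\|D-\beta\,G(|\cdot-\tau|/h)\big\|=o_P(1).
$$

*Proof.* Let $b^\circ$ be the step function equal to $b(\tau-)$ up to $\tau$ and to $b(\tau+)$ afterwards. Define $\mu^\circ$ from $\mu$ in the same way. Let $Z^\circ$ be $Z$ with $bf$ replaced by $f(\tau)b^\circ$. As in (S.2),
$$
A(t)-A^\circ(t)=\frac1h\int Z^\circ(I_v(t))\,d\nu(v),\qquad\text{where }A^\circ(t)=f(\tau)\int_0^1g(u)b^\circ(t\pm hu)\,du .
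$$

On $[\tau-3h,\tau+3h]$, the function $bf-f(\tau)b^\circ$ tends uniformly to zero. Apply Lemma 1 with $\theta=(nr)^{-1/2}\to0$, so that $1/(n\theta)=\theta r$. We obtain constants $\delta_n\to0$ such that
$$
|Z^\circ(I)|\le\delta_n\{1+Q(x)\}(|I|+r)
$$
whenever $I\subset[\tau-3h,\tau+3h]$ has length at most $2h$ and an endpoint at $x$.

The interval $I_v(\tau)$ has length at most $h$, and its endpoints are $\tau\pm hv$ and $\tau\pm h$. Translating it to $I_v(t)$ adds to its indicator the indicator of one interval and subtracts that of another. These two intervals have length $|t-\tau|$, and each shares an endpoint with $I_v(\tau)$. Hence
$$
\big\|h^{-1}Z^\circ(I_v(\cdot))\big\|\le5\delta_n\{2+Q(\tau\pm hv)+Q(\tau\pm h)\}.
$$
Integrate against $|\nu|$. Since $EQ(x)\le C$ for every $x$, the integral of the right side has expectation $O(\delta_n)$. Therefore $\|A-A^\circ\|=o_P(1)$.

Applying this to each entry gives, with remainders measured in $\|\cdot\|$,
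$$
M_\pm=f(\tau)\Gamma+o_P(1),\qquad V_\pm=f(\tau)\int_0^1K(u)p(u)\mu^\circ(\cdot\pm hu)\,du+o_P(1).
$$
The leading term of $V_\pm$ is bounded and has Lipschitz constant $O(1/h)$, so its norm is bounded. The leading term of $M_\pm$ is a constant invertible matrix. By (S.4) and the Neumann series, $M_\pm$ is invertible throughout $U$ with probability tending to one, and $\|M_\pm^{-1}-\{f(\tau)\Gamma\}^{-1}\|=o_P(1)$. Using (S.4) in (2.2), we get
$$
\Big\|\widehat\mu_\pm-\int_0^1K^*(u)\mu^\circ(\cdot\pm hu)\,du\Big\|=o_P(1).
$$
Finally, $\mu^\circ(t+hu)-\mu^\circ(t-hu)=\beta\,\mathbf 1\{u>|t-\tau|/h\}$ for almost every $u>0$. Subtracting the two approximations proves the lemma. ∎

**Proof of Theorem 1(a).** The function $G(|\cdot-\tau|/h)$ has bounded norm, and $L^2=DD^T$. Lemma 2 and (S.4) thus give $\|L^2-|\beta|^2G^2(|\cdot-\tau|/h)\|=o_P(1)$. This means that $L(\tau)\to|\beta|$ in probability and that, uniformly on $U$,
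$$
L^2(t)-L^2(\tau)=-|\beta|^2\Big\{1-G^2\Big(\frac{|t-\tau|}h\Big)\Big\}+o_P(1)\,\frac{|t-\tau|+r}h. \tag{S.5}
$$

By (2.3), the ratio $\{1-G^2(s)\}/s$ is positive and continuous on $(0,2]$, and it tends to $2K^*(0)>0$ as $s\downarrow0$. It is therefore bounded below by a positive constant. So the first term on the right of (S.5) dominates the second when $|t-\tau|\ge r$. With probability tending to one,
$$
L(\tau)>\lambda\qquad\text{and}\qquad\sup_{r\le|t-\tau|\le2h}L^2(t)\le L^2(\tau)-cr/h. \tag{S.6}
$$

On this event, $\bar L(t)<L(\tau)$ for $r<|t-\tau|<2h$. A maximizer $\omega$ of $\bar L$ on $[\tau-r,\tau+r]$ is then a local maximizer, with $\bar L(\omega)\ge L(\tau)>\lambda$. By (P2), some $\zeta\in\mathcal S_\lambda$ has $|\zeta-\tau|<h+r<2h$ and $\bar L(\zeta)\ge L(\tau)$. This forces $|\zeta-\tau|\le r$. Hence, for every sequence satisfying (S.3),
$$
P\big(\text{each }\tau_j\text{ has a point }\zeta_j\in\mathcal S_\lambda\text{ within distance }r\big)\to1. \tag{S.7}
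$$

The $\zeta_j$ are distinct for large $n$, so $P(\widetilde J\ge J)\to1$. Given any $B_n\to\infty$, take $r=\min(B_n,\sqrt{nh})/n$ in (S.7). Then $P(n\min_{\zeta\in\mathcal S_\lambda}|\zeta-\tau_j|>B_n)\to0$. Since $B_n$ may diverge arbitrarily slowly, this is the assertion $\min_{\zeta\in\mathcal S_\lambda}|\zeta-\tau_j|=O_P(n^{-1})$. ∎

**Lemma 3** (away from the jumps)**.** *Assume C1–C4, and suppose that $\rho:=\{\log(1/h)/(nh)\}^{1/2}\to0$. Then $L(t)=O_P(h^2+\rho)$, uniformly over those $t\in[h,1-h]$ with $|t-\tau_j|\ge h-2h\rho$ for all $j$.*

*Proof.* Apply Lemma 1 with $\theta=\rho$ at the grid points $x=0,h,2h,\dots$ of $[0,1]$. A union bound gives $\max_xQ(x)=O_P(\log(1/h))=O_P(nh\rho^2)$. Every interval in $[0,1]$ of length at most $h$ is the difference of two intervals of length at most $2h$ that start at the same grid point. Hence
$$
\sup_{|I|\le h}|Z(I)|=O_P(h\rho).
$$
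With $\xi_i=1$, this shows that every such interval contains at most $Cn|I|+O_P(nh\rho)$ design points. Through (S.2), it also gives, uniformly in $t$,
$$
M_\pm(t)=f(t)\Gamma+o_P(1),\qquad\frac1{nh}\sum_iK(u_i)p(u_i)\varepsilon_i=O_P(\rho).
$$
In particular, $M_\pm(t)^{-1}=O_P(1)$ uniformly.

Take $t$ as in the statement, and put $R_i=\mu(T_i)-\mu(t)-\alpha'(t)(T_i-t)$. The estimator (2.2) reproduces linear functions, so
$$
\widehat\mu_\pm(t)-\mu(t)=(1,0)\,M_\pm(t)^{-1}\frac1{nh}\sum_iK(u_i)p(u_i)(\varepsilon_i+R_i).
$$
If $|T_i-t|\le h$, any jump between $t$ and $T_i$ lies within $2h\rho$ of $T_i$. Therefore
$$
|R_i|\le Ch^2+C\sum_j\mathbf 1\{|T_i-\tau_j|\le2h\rho\}.
$$
By the count above, each window contains $O_P(nh)$ points, and $O_P(nh\rho)$ points lie within $2h\rho$ of a jump. Both estimators are thus uniformly within $O_P(h^2+\rho)$ of $\mu(t)$. ∎

**Proof of Theorem 1(b).** The hypotheses say that $h^2+\rho=o(\lambda)$, so $\rho\to0$. The sequence $r=h\rho$ satisfies (S.3), because $nr=\{nh\log(1/h)\}^{1/2}$.

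On the event in (S.7), property (P1) shows that any point of $\mathcal S_\lambda$ other than $\zeta_1,\dots,\zeta_J$ is at distance at least $h-h\rho$ from every $\tau_j$. Lemma 3 applies to a neighborhood of each such location, so $\bar L=O_P(h^2+\rho)=o_P(\lambda)$ uniformly over them. But $\bar L\ge\lambda$ on $\mathcal S_\lambda$. Hence $\mathcal S_\lambda=\{\zeta_1,\dots,\zeta_J\}$ with probability tending to one.

On that event, $\widetilde J=J$ and $\widetilde\tau_j$ is the point of $\mathcal S_\lambda$ nearest to $\tau_j$, so part (a) gives the rate. Conditioning on an event whose probability tends to one preserves it. This completes the proofs of Theorems 1 and 2. ∎

**Remark 1.** Suppose that $L$ is searched only over the design points, a local maximizer being a point whose value is at least that of its neighbors. The design point $t_0$ nearest to $\tau$ has $|t_0-\tau|=O_P(n^{-1})=o_P(r)$. By (S.5), $L^2(t_0)=L^2(\tau)+o_P(r/h)$, so (S.6) holds with $L(t_0)$ in place of $L(\tau)$ and a smaller $c$. With probability tending to one, the neighbors of all design points in $[\tau-r,\tau+r]$ lie in $U$. The rest of the proof is unchanged, with $L$ in place of $\bar L$.

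### S2. Proofs of the results on the kernel

These results are not used in Section S1.

**Proof of Proposition 1.** Let $w(y)$ be the length of $\{u\in[0,1]:K(u)>y\}$, which is an interval starting at $0$. Then $(l+1)\kappa_l=\int_0^\infty w(y)^{l+1}dy$. The Cauchy–Schwarz inequality gives the classical bound $4\kappa_1^2\le3\kappa_0\kappa_2$. Thus
$$
\Delta:=\det\Gamma=\kappa_0\kappa_2-\kappa_1^2\ge\kappa_1^2/3>0,
$$
and $K^*(0)=\kappa_2K(0)/\Delta>0$.

The kernel $K^*$ is nonnegative up to $\kappa_2/\kappa_1$ and nonpositive afterwards. So $G$ decreases from $1$, strictly at first, and then increases to $0$. Hence $G(s)<1$ for $s>0$.

For the lower bound, use $\kappa_2-\kappa_1u\ge-\kappa_1^2u^2/(4\kappa_2)$. Integrating against $K/\Delta$ over $[s,\infty)$ gives $G(s)\ge-\kappa_1^2/(4\Delta)\ge-3/4$. ∎

**Proof of Proposition 2.** Put $\tau=1/2$ and $k=nh$. We first find a sign $\eta$, points $t_n\in(\tau,\tau+h)$ and numbers $a_n\to0$ with $ka_n\to\infty$ such that
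$$
\liminf_{n\to\infty}P(X\ge a_n)>0,\qquad\text{where }X=\eta D(t_n)-D(\tau). \tag{S.8}
$$
Given the design, $X$ is Gaussian. It suffices to show that its conditional mean is at least $-O_P(a_n)$, and that its conditional variance is at least $ca_n^2$ with probability tending to one.

At $t=\tau$ and $t=t_n$, Chebyshev's inequality gives $M_\pm(t)=\Gamma+O_P(k^{-1/2})$. The weight of $Y_i$ in $\widehat\mu_\pm(t)$ is therefore $k^{-1}\{K^*(u_i)+O_P(k^{-1/2})K(u_i)\}$, uniformly in $i$.

In case (i), take $t_n=\tau+s_0h$, $\eta=\operatorname{sign}G(s_0)$ and $a_n=k^{-1/2}$. By Chebyshev's inequality again, the conditional mean is $|G(s_0)|-1+O_P(a_n)$. Likewise, $k$ times the conditional variance converges in probability to
$$
\int\{\eta\varphi(u-s_0)-\varphi(u)\}^2du,\qquad\text{where }\varphi(u)=\operatorname{sign}(u)K^*(|u|).
$$
This integral is positive, because a nonzero function of compact support cannot have a periodic absolute value.

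In case (ii), $K^*(u)=18u-24u^2$, and $G(s)=1-9s^2+8s^3\in[-11/16,1)$ for $0<s\le1$. Take $s_n=k^{-1/3}$, $t_n=\tau+s_nh$, $\eta=1$ and $a_n=s_n^2$. Since constants are reproduced, the conditional mean of $X$ is minus the total weight in $\widehat\mu_-(t_n)$ of the points in $(\tau,t_n]$. There are $O_P(ks_n)$ such points, each of weight $O_P(s_n/k)$, so the mean is $O_P(a_n)$. The $\{1+o_P(1)\}ks_n$ points in $(\tau+h,t_n+h]$ enter $X$ only through $\widehat\mu_+(t_n)$, each with weight $\{-6+o_P(1)\}/k$. The conditional variance is thus at least $\{36+o_P(1)\}s_n/k$, and $s_n/k=a_n^2$. This proves (S.8) in both cases.

Now take $r=h(a_n/k)^{1/2}$, which satisfies (S.3) and $r/h=o(a_n)$. Lemma 2 does not use (2.3). It gives $D(\tau)\to1$ in probability, and
$$
\sup_{|t-\tau|\le2r}|D(t)-D(\tau)|=O_P(r/h)=o_P(a_n).
$$
Choose $\gamma<1$ such that $|G|\le1/2$ on $[\gamma,\infty)$. Lemma 2 also gives $\bar L\le1/2+o_P(1)$ uniformly on $\gamma h<|t-\tau|<2h$.

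Combine these facts with (S.8). With probability bounded away from zero, $\bar L$ attains its maximum over the interior of $U$, and every maximizer $\omega$ satisfies $r<|\omega-\tau|\le\gamma h$. On this event, suppose that $\mathcal S_\lambda$ had a point $\zeta'$ within $r$ of $\tau$. Then the maximum would be at least $\lambda$, so by (P2) the set $\mathcal S_\lambda$ would also contain a maximizer $\zeta$. But $0<|\zeta-\zeta'|\le\gamma h+r<h$, contradicting (P1).

The distance from $\tau$ to $\mathcal S_\lambda$ therefore exceeds $r$ with probability bounded away from zero, although $nr\to\infty$. ∎
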